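# Reciprocal properties of nonlinear stochastic equations with boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, in every dimension, when the solution of $dX_t=f(X_t)\,dt+\sigma\,dW_t$ with a boundary condition $h(X_0,X_T)=0$ is a reciprocal process. We assume that $f$ has a bounded continuous derivative, that the problem is well posed for every continuous forcing, and that the underlying diffusion has bounded, continuous, positive transition densities. The factorizing, global, local, and pairwise reciprocal properties then coincide, and are equivalent to an explicit triangularity condition on the derivatives of $f$ and $h$. For affine $h$, the condition says that, once its linear part has been solved, the problem splits into finitely many equations, each running either forwards or backwards in time. In particular, a periodic solution is reciprocal if and only if $f'$ is block triangular in some basis, with constant diagonal blocks. An analogous characterization is proved for sufficiently long chains generated by a $C^2$ diffeomorphism with bounded derivative, and there the bound is shown to be indispensable.

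*Keywords:* Boundary value problem; Conditional independence; Markov field; Reciprocal chain; Reciprocal process; Simultaneous triangularization.

2020 Mathematics Subject Classification: Primary 60G60. Secondary 60H10; 15A30.

## 1. Introduction

A stochastic differential equation with an initial condition generates a Markov process. This paper asks when an equation with a two-point boundary condition generates a reciprocal process. We answer the question for well posed problems with additive noise and a drift with bounded derivative, in any dimension. Some background comes first.

Reciprocal processes go back to Bernstein [2] and Jamison [9]. A process $\{X_t;\,t\in[0,T]\}$ is *reciprocal*, or a *Markov field*, if
$$\{X_u;\,u\in(s,t)\}\perp\{X_u;\,u\notin[s,t]\}\mid X_s,X_t \tag{1.1}$$
for all $0\le s<t\le T$. Erhardsson [5] separated the discrete version of this notion into factorizing, global, local, and pairwise reciprocal properties, and described how they are related without assuming Gaussianity.

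The dynamical models on which much of the subject rests are linear. Linear systems with boundary conditions, driven by white noise, have reciprocal solutions; see Krener [10] and Ocone and Pardoux [16]. Nonsingular Gaussian reciprocal chains are described by linear nearest-neighbour models; see Levy et al. [11]. The nonlinear problem
$$dX_t=f(X_t)\,dt+\sigma\,dW_t,\qquad h(X_0,X_T)=0,\qquad X_t\in\mathbb R^d, \tag{1.2}$$
was taken up by Nualart and Pardoux [14]. For $d=1$ and a boundary condition involving both endpoints, they proved under suitable hypotheses that the solution is reciprocal if and only if $f$ is affine. Related scalar results concern second order equations [15], multiplicative noise (Alabert et al. [1]), and difference equations (Ferrante and Nualart [7]).

For $d\ge2$ this dichotomy fails, as was already seen in [14]. Triangular systems were studied by Ferrante [6], and a particular planar system by Ferrante and Nualart [8]. To our knowledge, the multidimensional equations with reciprocal solutions have not been characterized.

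Our main result, Theorem 4.1, gives such a characterization under assumptions (A1)–(A3) below. It is easiest to describe when $h(x,y)=H_0x+H_1y-\text{const}$. Put
$$A=f'(0),\qquad P=(H_0+H_1e^{TA})^{-1}H_1e^{TA},\qquad Q=I-P,$$
and $b(t,y)=e^{-tA}f(e^{tA}y)-Ay$. In terms of $Y_t=e^{-tA}X_t$, problem (1.2) reads
$$Y_t=Z_t+\int_0^tQ\,b(s,Y_s)\,ds-\int_t^TP\,b(s,Y_s)\,ds, \tag{1.3}$$
where $Z$ is the Gaussian process which solves the problem with $b=0$. The solution is reciprocal if and only if, in suitable linear coordinates, (1.3) is block triangular and each block enters its own equation through at most one of the two integrals. Thus every nonlinear feedback loop must have a direction in time.

Under the same assumptions, we draw three consequences. If the matrices $f'(x)$ have no common nontrivial invariant subspace, the scalar dichotomy holds in every dimension. A periodic solution is reciprocal exactly when $f'$ is block triangular with constant diagonal blocks. The same condition on the force settles Newton's equation with Dirichlet conditions. We also prove a version of the main result for the reciprocal chains of [5], when the chain is long compared with $d$ and $f$ is a $C^2$ diffeomorphism with bounded derivative.

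The proof starts from a known idea: the law of the solution is a mixture of bridges weighted by a Jacobian determinant, and conditional independence forces this determinant to factorize [14, 1, 8]. A general form of the bridge description is given in [18]. The new part is the solution of the factorization problem. We show that the determinant is a character of a matrix group, enlarge this group until the rank one elements of its Lie algebra fill finitely many linear blocks, and use Fourier analysis to place the variations of $f'$ in the sum of the blocks.

Two ingredients have precedents elsewhere. The Fourier link between gradients and rank one matrices is familiar from Tartar [17]. The role of rank one matrices in triangularizing spaces of nilpotent matrices appears in Mathes et al. [12].

Section 2 fixes the assumptions and derives the law of the solution. Section 3 contains the algebraic and Fourier analytic arguments. The characterization and its consequences are in Section 4, and Section 5 treats chains.

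## 2. Preliminaries

### 2.1. Boundary value problems

Let $f:\mathbb R^d\to\mathbb R^d$ and $h:\mathbb R^{2d}\to\mathbb R^d$ be $C^1$, let $\sigma$ be a constant matrix with $d$ rows, and let $W$ be a Brownian motion. For a continuous $w:[0,T]\to\mathbb R^d$ with $w_0=0$, let $\varphi(x,w)$ solve $\varphi_t=x+\int_0^tf(\varphi_s)\,ds+w_t$. In Sections 2 and 4 we assume the following.

**(A1)** The derivative $f'$ is bounded.

**(A2)** For each $t>0$, the diffusion $\varphi(x,\sigma W)$ has a transition density $p_t(x,y)$ which is bounded, continuous, and positive on $\mathbb R^{2d}$.

**(A3)** For every $w$, the map $x\mapsto h(x,\varphi_T(x,w))$ is injective, has a nonsingular derivative everywhere, and has a zero $x(w)$.

The solution of (1.2) is $X=\varphi(x(\sigma W),\sigma W)$. Given (A1), assumption (A2) holds when $\sigma$ has rank $d$ [13], and for the second order equation in Theorem 4.4 [4]. Assumption (A3) holds, for instance, if $h(x,y)=x-y$ and $\langle f(x)-f(y),x-y\rangle\le-c|x-y|^2$ with $c>0$, since $\varphi_T(\cdot,w)$ is then a contraction.

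For $m=(x,y)$, let $H_0(m)$ and $H_1(m)$ be the derivatives of $h$ in $x$ and $y$. Let $\Omega$ be the set of paths $\omega:[0,T]\to\mathbb R^d$ which are continuous on $[0,T)$. For $\omega\in\Omega$, define $\Phi_t$ by $\dot\Phi_t=f'(\omega_t)\Phi_t$, $\Phi_0=I$, and put
$$D(\omega)=\det\big(H_0(m)+H_1(m)\Phi_T\big),\qquad m=(\omega_0,\omega_T).$$
Every continuous path has the form $\varphi(x,w)$, and $D$ is then the Jacobian determinant of the map in (A3). Hence $D$ has a constant sign on continuous paths, which we take to be positive. By approximation, $D\ge0$ on $\Omega$.

It also follows that $h'$ has rank $d$, so $M=\{h=0\}$ is a $d$-dimensional $C^1$ manifold. It is connected, being the image of $w\mapsto(x(w),\varphi_T(x(w),w))$, which is continuous by the implicit function theorem. Let $\mu$ be surface measure on $M$ divided by $\det(h'h'^{\top})^{1/2}$.

### 2.2. The law of the solution

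Let $\mathbb P^x$ be the law of $\varphi(x,\sigma W)$. The *bridge* $\mathbb P^{x,y}$ is the law on $\Omega$ under which $\omega_T=y$ and which, up to each time $r<T$, has density $p_{T-r}(\omega_r,y)/p_T(x,y)$ with respect to $\mathbb P^x$. Bridges over other intervals are defined likewise. Given its values at finitely many times, a bridge consists of independent bridges.

**Lemma 2.1.** *The law of $X$ is $D\cdot R$, where $R=\int_M p_T(m)\,\mathbb P^m\,\mu(dm)$.*

*Proof.* Let $\psi(\omega)=\psi_0(\omega_0,\omega_T)\psi_1(\omega|_{[0,s]})$, where $s<T$, both factors are bounded and continuous, and $\psi_0$ has compact support. Let $k_\varepsilon$ be a continuous probability density supported in the $\varepsilon$-ball of $\mathbb R^d$. By (A3) and a change of variables, for each $w$ the integral
$$\int k_\varepsilon\big(h(x,\varphi_T(x,w))\big)\,(D\psi)(\varphi(x,w))\,dx$$
is bounded by $\sup|\psi|$, and tends to $\psi(\varphi(x(w),w))$ as $\varepsilon\to0$. Taking expectations,
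$$\mathbb E\psi(X)=\lim_{\varepsilon\to0}\int k_\varepsilon(h(m))K(m)\,dm,\qquad K(m)=p_T(m)\,\mathbb E^m[D\psi].$$
If $\Phi_T$ is replaced by $\Phi_r$, where $s<r<T$, then $K(x,y)$ becomes
$$\psi_0(x,y)\,\mathbb E^x\big[p_{T-r}(\omega_r,y)\det\big(H_0(x,y)+H_1(x,y)\Phi_r\big)\psi_1\big].$$
This is continuous by (A2), and converges uniformly to $K$ as $r\to T$ by (A1). So $K$ is continuous with compact support, and the coarea formula identifies the limit as $\int_MK\,d\mu$. The functions $\psi$ determine the law. ∎

For $\tau>0$, let $\mathcal S_\tau$ be the set of all products $e^{t_kf'(z_k)}\cdots e^{t_1f'(z_1)}$ with $k\ge1$, $z_i\in\mathbb R^d$, $t_i>0$, and $\sum t_i=\tau$.

**Lemma 2.2.** *Under any bridge of length $\tau$, the support of the law of $\Phi_\tau$ contains $\mathcal S_\tau$.*

*Proof.* Let $z(t)$ be the step function which takes the values $z_i$ for the durations $t_i$. By (A1) and Gronwall's inequality, it suffices to show, for each $\varepsilon>0$, that with positive probability $|\omega_t-z(t)|<\varepsilon$ outside a set of times of measure less than $\varepsilon$.

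There is an $\eta>0$ such that the diffusion, started within $\varepsilon/2$ of $z_i$, stays within $\varepsilon$ of $z_i$ for time $\eta$ with positive probability. Choose finitely many disjoint closed intervals in $(0,\tau)$ on which $z$ is constant, each of length at most $\eta$, with total length greater than $\tau-\varepsilon$. By the positivity in (A2) and the Markov property, the diffusion stays within $\varepsilon$ of $z$ on all of them with positive probability. Up to any time before $\tau$, the bridge is equivalent to the diffusion. ∎

### 2.3. Products of matrices

Let $\rho(g)=\bigoplus_{j=0}^d\Lambda^jg$ be the action of a $d\times d$ matrix on the exterior algebra, which has dimension $2^d$. Then $\rho(gg')=\rho(g)\rho(g')$. By the Cauchy–Binet formula, each function $g\mapsto\det(C_0+C_1g)$ is a linear function of $\rho(g)$.

**Lemma 2.3.** *Let $a\in\mathcal S\subset GL_d(\mathbb R)$ and $\mathcal E_k=\operatorname{span}\rho(a^{-k}\mathcal S^k)$. For $k\ge4^d$, the space $\mathcal E=\mathcal E_k$ does not depend on $k$, and is an algebra invariant under conjugation by $\rho(a)$. Hence $\Gamma=\{g\in GL_d(\mathbb R);\,\rho(g)\in\mathcal E\}$ is a closed group, which contains $a^{-1}\mathcal S$ and is normalized by $a$.*

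*Proof.* Since $a\in\mathcal S$, the spaces $\mathcal E_k$ increase. Also, $\mathcal E_{k+1}=\operatorname{span}(\rho(a)^{-1}\mathcal E_k\rho(\mathcal S))$, so the sequence is constant once two consecutive terms agree. The dimensions are at most $4^d$, which gives the first claim.

The recursion shows that $\rho(a)^{-1}\mathcal E\rho(a)\subset\mathcal E$, and the dimensions are equal. For $k\ge4^d$, we then have $\mathcal E_{2k}=\operatorname{span}(\rho(a)^{-k}\mathcal E\rho(a)^k\,\mathcal E)$, so $\mathcal E$ is an algebra. It contains the identity, and therefore the inverses of its invertible elements. ∎

## 3. Multiplicative determinants

In this section $P$ is any real $d\times d$ matrix, $Q=I-P$, and
$$\Delta(g)=\det(Q+Pg).$$
For a set $\mathcal B$ of matrices, $\langle\mathcal B\rangle$ is the span of all nonempty products of its elements, and $\Gamma(\mathcal B)$ is the group of invertible matrices in $I+\langle\mathcal B\rangle$. By Picard iteration, the solution of $\dot g_t=B_tg_t$, $g_0=I$, stays in $\Gamma(\mathcal B)$ if $B_t\in\langle\mathcal B\rangle$.

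Rank one matrices are written $u\xi$, with $u$ a column and $\xi$ a row. For subspaces $U$ and $\Xi$, the span of $\{u\xi;\,u\in U,\xi\in\Xi\}$ is denoted $U\otimes\Xi$.

**Definition 3.1.** A set $\mathcal B$ satisfies the *sweep condition* with respect to $P$, abbreviated $S[P]$, if there are subspaces $0=V_0\subset\dots\subset V_r=\mathbb R^d$ such that:

(i) each $V_j$ is invariant under $PB$ and $QB$ for all $B\in\mathcal B$;

(ii) on each quotient $V_j/V_{j-1}$, either all the $PB$ or all the $QB$ induce zero.

A *mixed word* in $\mathcal B$ is a product $L_1B_1\cdots L_lB_l$, with $B_i\in\mathcal B$ and $L_i\in\{P,Q\}$, in which both letters $P$ and $Q$ are used.

**Lemma 3.1.** *A set $\mathcal B$ satisfies $S[P]$ if and only if all mixed words in $\mathcal B$ have trace zero. In that case $\langle\mathcal B\rangle$ satisfies $S[P]$, its mixed words are nilpotent, and $\Delta$ is multiplicative on $\Gamma(\mathcal B)$.*

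*Proof.* Suppose that the traces vanish. In the algebra generated by the $PB$ and $QB$, the mixed words span an ideal. All powers of its elements have trace zero, so the ideal is nil, and acts as zero on each composition factor $Z$ of $\mathbb R^d$. If some $PB$ and some $QB'$ were both nonzero on $Z$, irreducibility would give a word $C$, possibly empty, with $PB\,C\,QB'\ne0$ on $Z$. This is a mixed word, a contradiction. So any composition series satisfies Definition 3.1.

Conversely, assume $S[P]$. Each $B=PB+QB$ preserves the $V_j$, so the same subspaces serve for $\langle\mathcal B\rangle$. Mixed words map $V_j$ into $V_{j-1}$, and are therefore nilpotent. For $g=I+C\in\Gamma(\mathcal B)$,
$$Q+Pg=I+PC=g-QC.$$
Thus $\Delta(g)$ is the product of the determinants of $g$ on a fixed collection of the quotients. ∎

**Lemma 3.2.** *Let $P_m$ depend continuously on $m$ in a connected space, and let $\mathcal B$ satisfy $S[P_m]$ for every $m$. Then the corresponding functions $\Delta_m$ all agree on $\Gamma(\mathcal B)$.*

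*Proof.* They are characters of $\Gamma(\mathcal B)$ lying in a finite dimensional space of functions. Distinct characters are linearly independent, so only finitely many occur. Each occurs on a closed set of values of $m$. ∎

We call a Lie algebra $\mathfrak g$ of matrices *admissible* if $\Delta$ is multiplicative on the group generated by $\exp\mathfrak g$. Any two elements of a group generated by one-parameter subgroups are joined by a real analytic curve in the group, of the form $\prod_ie^{tB_i}\prod_je^{(1-t)B'_j}$.

**Lemma 3.3.** *If $\mathfrak g$ is admissible, all mixed words in its rank one elements have trace zero.*

*Proof.* Let $C_i=u_i\xi_i\in\mathfrak g$ for $1\le i\le l$. Put $g_i=(I+a_iC_i)\cdots(I+a_1C_1)$, $g_0=I$, and $a=\operatorname{diag}(a_1,\dots,a_l)$. Let $\mathsf U$ have columns $u_i$, let $\mathsf X$ have rows $\xi_i$, and let $\mathsf H$ have rows $\xi_ig_{i-1}$. Since $g_i=I+\sum_{j\le i}a_ju_j\xi_jg_{j-1}$,
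$$g_l=I+\mathsf Ua\mathsf H,\qquad (I-\mathsf La)\mathsf H=\mathsf X,$$
where $\mathsf L_{ij}=\xi_iu_j$ for $i>j$, and $\mathsf L_{ij}=0$ otherwise. As $\det(I-\mathsf La)=1$,
$$\Delta(g_l)=\det(I+\mathsf HP\mathsf Ua)=\det(I+\kappa a),\qquad \kappa_{ij}=\begin{cases}\xi_iPu_j,& i\le j,\\-\xi_iQu_j,& i>j.\end{cases}$$

For small $a_i$ we have $I+a_iC_i\in\exp\mathfrak g$, so $\det(I+\kappa a)=\prod_i(1+\kappa_{ii}a_i)$. Hence each principal minor of $\kappa$ is the product of its diagonal entries. The directed graph with arcs $\{(i,j);\,i\ne j,\ \kappa_{ij}\ne0\}$ is therefore acyclic. Indeed, a shortest cycle has no chords, and would add exactly one nonzero term to the corresponding minor.

Now $\operatorname{tr}(L_1C_1\cdots L_lC_l)=\prod_i\xi_{i-1}L_iu_i$, with indices modulo $l$. If both letters occur, the indices can be linearly ordered so that $i-1$ precedes $i$ when $L_i=P$, and follows $i$ when $L_i=Q$. Form $\kappa$ using this order. Up to sign, the trace is the product of the entries of $\kappa$ along a cycle, and so it is zero. ∎

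**Lemma 3.4.** *Let $\mathfrak g$ be a maximal admissible Lie algebra. Then there are finitely many subspaces $U_j\otimes\Xi_j\subset\mathfrak g$ whose union contains every rank one element of $\mathfrak g$.*

*Proof.* Let $\Gamma$ be the group generated by $\exp\mathfrak g$. The real algebraic set $\{(u,\xi);\,u\xi\in\mathfrak g\}$ has finitely many irreducible components $\mathcal V_j$, and each $\mathcal V_j\times\mathcal V_j$ is irreducible; see [3, Section 2.8]. Let $U_j$ and $\Xi_j$ be the spans of the two projections of $\mathcal V_j$. We fix $j$, and show that $\mathfrak i=U_j\otimes\Xi_j$ lies in $\mathfrak g$.

The action $(u,\xi)\mapsto(gu,\xi g^{-1})$ of $\Gamma$ permutes the components. It fixes each of them, since a homomorphism from $\mathbb R$ to a finite group is trivial. So $\Gamma$ normalizes the associative algebra $\mathfrak i$, and $\mathfrak g+\mathfrak i$ is a Lie algebra.

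For $g\in\Gamma$ we have $\Delta(g)\Delta(g^{-1})=1$. We may thus define $P_g=(Q+Pg)^{-1}Pg$ and $Q_g=I-P_g$. For every matrix $k$,
$$\Delta(gk)=\Delta(g)\det(Q_g+P_gk). \tag{3.1}$$
Hence $\mathfrak g$ is admissible for $P_g$ too, and Lemma 3.3 gives
$$(\xi'P_gu)(\xi Q_gu')=0\qquad\forall\,(u,\xi),(u',\xi')\in\mathcal V_j.$$
By irreducibility, either $\Xi_jP_gU_j=0$ or $\Xi_jQ_gU_j=0$. One of these alternatives holds for all $g$. Otherwise, join a point where the first fails to a point where the second fails by an analytic curve in $\Gamma$; both would fail somewhere on it.

Let $k=I+C\in\Gamma(\mathfrak i)$. Write $C=\mathsf Uc\mathsf X$, where the columns of $\mathsf U$ span $U_j$ and the rows of $\mathsf X$ span $\Xi_j$. Then
$$\det(Q_g+P_gk)=\det(I+c\,\mathsf XP_g\mathsf U),$$
which is $1$ under the first alternative and $\det k$ under the second. By (3.1), $\Delta(gk)=\Delta(g)(\det k)^\epsilon$ for a fixed $\epsilon\in\{0,1\}$. Since $gk\,g'k'=gg'\,(g'^{-1}kg')k'$, it follows that $\Delta$ is multiplicative on the group $\Gamma\,\Gamma(\mathfrak i)$.

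This group contains $\exp(\mathfrak g+\mathfrak i)$, because for $B\in\mathfrak g$ and $C\in\mathfrak i$ the curve $k_t=e^{-tB}e^{t(B+C)}$ solves $\dot k_t=(e^{-tB}Ce^{tB})k_t$. So $\mathfrak g+\mathfrak i$ is admissible, and maximality gives $\mathfrak i\subset\mathfrak g$. ∎

**Lemma 3.5.** *Let $\mathfrak g$ be a linear space of matrices, all of whose rank one elements lie in the union of subspaces $U_j\otimes\Xi_j\subset\mathfrak g$, $1\le j\le r$, where $r=0$ is allowed. Put $\mathfrak k=\sum_jU_j\otimes\Xi_j$. If $\Psi:\mathbb R^d\to\mathbb R^d$ is bounded and $C^1$, and $\Psi'$ takes values in $\mathfrak g$, then $\Psi'$ takes values in $\mathfrak k$.*

*Proof.* By mollification, we may assume that all derivatives of $\Psi$ are bounded. Linear spaces are complexified when needed, and the *spectrum* of a function is the support of its Fourier transform. Let $\pi$ be the quotient map modulo $\mathfrak k$, and let $\Sigma$ be the spectrum of $\pi\Psi'$.

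If $\Sigma\subset\{0\}$, then $\pi\Psi'$ is a bounded polynomial, hence constant. The constant is zero, since the averages of $\Psi'$ over large cubes tend to zero.

Suppose instead that $\Sigma\setminus\{0\}\ne\emptyset$. Put $J(\xi)=\{j;\,\xi\in\Xi_j\}$, and choose $\xi_0\in\Sigma\setminus\{0\}$ such that $J=J(\xi_0)$ is minimal under inclusion. Let
$$U=\sum_{j\in J}U_j,\qquad \Xi=\bigcap_{j\in J}\Xi_j,$$
with $U=0$ and $\Xi$ the whole row space if $J=\emptyset$. Then $U\otimes\Xi\subset\mathfrak k$. Take an open ball $O$ around $\xi_0$ which avoids $0$ and all $\Xi_j$ with $j\notin J$. Minimality gives $\Sigma\cap O\subset\Xi$. The hypothesis on rank one elements gives
$$\xi\in O,\quad u\xi\in\mathfrak g\quad\Longrightarrow\quad u\in U. \tag{3.2}$$

Let $\Psi_1=\theta*\Psi$, where $\hat\theta\in C_c^\infty(O)$ equals $1$ near $\xi_0$. Then $\pi\Psi_1'$ is not identically zero, and its spectrum is a compact subset of $\Xi$. For $v$ in the annihilator $\Xi^\perp$, a sufficiently high power of $\xi v$ annihilates its Fourier transform. So $\pi\Psi_1'$ is a polynomial on each line with direction $v$. Being bounded, it is invariant under translations by $\Xi^\perp$.

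Average $\Psi_1$ over translations by growing balls in $\Xi^\perp$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, with its first derivatives, to a bounded function $\Psi_2$. This function is invariant under $\Xi^\perp$, and its spectrum lies in the support of $\hat\theta$. Moreover, $\Psi_2'\in\mathfrak g$ and $\pi\Psi_2'=\pi\Psi_1'$.

Write $\Psi_2=\Psi_3+\Psi_4$, where $\Psi_3$ takes values in $U$ and $\Psi_4$ in a complement $U'$. Then $\Psi_3'\in U\otimes\Xi\subset\mathfrak k$, so $\Psi_4'\in\mathfrak g$. In Fourier terms, $\mathsf M(\xi)\hat\Psi_4=0$, where $\mathsf M(\xi)u$ is the class of $u\xi$ modulo $\mathfrak g$. By (3.2), $\mathsf M(\xi)$ is injective on $U'$ for $\xi\in O$, and so has a smooth left inverse there. Hence $\Psi_4=0$ and $\pi\Psi_2'=0$, a contradiction. ∎

**Theorem 3.1.** *Let $\Delta$ be multiplicative on a closed subgroup of $GL_d(\mathbb R)$ with Lie algebra $\mathfrak g$. Then there is a linear space $\mathfrak k$, satisfying $S[P]$, such that every bounded $C^1$ map whose derivative takes values in $\mathfrak g$ has its derivative in $\mathfrak k$.*

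*Proof.* Enlarge $\mathfrak g$ to an admissible Lie algebra of largest possible dimension, and let $\mathfrak k$ be the span of the rank one elements of that algebra. By Lemma 3.3 and multilinearity, mixed words in $\mathfrak k$ have trace zero, so Lemma 3.1 gives $S[P]$. The remaining claim follows from Lemmas 3.4 and 3.5. ∎

## 4. Reciprocal properties of solutions

The next definition adapts the four properties of [5] to the solution of (1.2). The pairwise property is required for one pair of intervals only.

**Definition 4.1.** The solution $X$ has

- the *factorizing* property, $F$, if its law has the form $\exp(\int_0^Tc(t,\omega_t)\,dt)\int\mathbb P^m(d\omega)\,\nu(dm)$, with $c$ bounded and measurable and $\nu$ a measure on $\mathbb R^{2d}$;
- the *global* property, $G$, if it is a reciprocal process;
- the *local* property, $L$, if for some $\varepsilon>0$, (1.1) holds whenever $0<s<t<T$ and $t-s<\varepsilon$;
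- the *pairwise* property, $P_2$, if for some $0<s_1<s_2<s_3<s_4<T$ its restrictions to $(s_1,s_2)$ and $(s_3,s_4)$ are conditionally independent given the rest of the path.

Put $A=f'(0)$, $N_m=H_0(m)+H_1(m)e^{TA}$, and
$$\mathcal B=\{e^{-tA}(f'(x)-A)e^{tA};\ t\in\mathbb R,\ x\in\mathbb R^d\}.$$
When $N_m$ is invertible, put $P_m=N_m^{-1}H_1(m)e^{TA}$.

**Theorem 4.1.** *Assume (A1)–(A3). Then each of $F$, $G$, $L$, and $P_2$ is equivalent to the following condition:*

(S) *for every $m\in M$, the matrix $N_m$ is invertible and $\mathcal B$ satisfies $S[P_m]$.*

*Proof.* $F\Rightarrow G$: Given the path outside $(s,t)$, the path inside is a bridge from $X_s$ to $X_t$, weighted by $\exp\int_s^tc(u,\omega_u)\,du$. This law depends only on $X_s$ and $X_t$.

$G\Rightarrow L\Rightarrow P_2$: The first implication is trivial. For the second, take $(s_1,s_2)$ short. The conditional law of the path on this interval, given everything outside it, does not involve the path on $(s_3,s_4)$.

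$P_2\Rightarrow$ (S): Split $\Phi_T=\gamma_3\beta\gamma_2\alpha\gamma_1$ at the times $s_1,\dots,s_4$, and write
$$E(\alpha,\beta)=\det\big(H_0(m)+H_1(m)\gamma_3\beta\gamma_2\alpha\gamma_1\big).$$
Condition on the path outside the two intervals. Under $R$, the pieces inside are independent bridges. By Lemma 2.1, under the law of $X$ they have a density proportional to $E$ with respect to these bridges, unless $E$ vanishes almost everywhere. Thus, for $R$-almost every outer path, $E$ is almost everywhere a product of a function of each piece. By continuity and Lemma 2.2,
$$E(\alpha,\beta)E(\alpha',\beta')=E(\alpha,\beta')E(\alpha',\beta) \tag{4.1}$$
for all $\alpha,\alpha'\in\mathcal S_{s_2-s_1}$ and $\beta,\beta'\in\mathcal S_{s_4-s_3}$.

The set of $(m,\gamma_1,\gamma_2,\gamma_3)$ for which this holds is closed, and has full $R$-measure. Apply Lemma 2.2 to the three outer pieces, and recall that $\mu$ has full support in $M$. We find that (4.1) holds for every $m\in M$, with
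$$\gamma_1=e^{s_1A},\qquad\gamma_2=e^{(s_3-s_2)A},\qquad\gamma_3=e^{(T-s_4)A}.$$

The spaces $\mathcal E(\tau)=\operatorname{span}\rho(e^{-\tau A}\mathcal S_\tau)$ increase with $\tau$. Lemma 2.3, with $\mathcal S=\mathcal S_\varepsilon$, $a=e^{\varepsilon A}$, and $\varepsilon=4^{-d}\tau$, gives $\mathcal E(\tau)=\mathcal E(2\tau)$. So these spaces are all equal to one algebra $\mathcal E$, invariant under conjugation by every $\rho(e^{tA})$. Let $\Gamma$ be the associated closed group, and $\mathfrak g$ its Lie algebra. Since $e^{-\varepsilon A}e^{\varepsilon f'(x)}\in\Gamma$ for all $\varepsilon>0$, we have $f'(x)-A\in\mathfrak g$. Hence $\mathcal B\subset\mathfrak g$.

Fix $m$, and write $\det(H_0(m)+H_1(m)e^{TA}g)=\lambda(\rho(g))$ with $\lambda$ linear. For the above choice of the $\gamma_i$,
$$e^{-TA}\gamma_3\beta\gamma_2\alpha\gamma_1=(e^{-s_4A}\beta e^{s_3A})(e^{-s_2A}\alpha e^{s_1A}).$$
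As $\alpha$ and $\beta$ vary, the images of either factor under $\rho$ span $\mathcal E$. Taking $\alpha'=e^{(s_2-s_1)A}$ and $\beta'=e^{(s_4-s_3)A}$ in (4.1), we obtain by bilinearity
$$\lambda(e_2e_1)\det N_m=\lambda(e_2)\lambda(e_1)\qquad\forall e_1,e_2\in\mathcal E.$$
For a continuous path with endpoints $m$, the matrix $\Phi_T$ lies in the closure of $\mathcal S_T$, and $D>0$. So $\lambda$ does not vanish on $\mathcal E$, and therefore $\det N_m\ne0$. It follows that $\Delta_m=(\lambda\circ\rho)/\det N_m$ is multiplicative on $\Gamma$.

Let $\mathfrak k$ be given by Theorem 3.1 for $P_m$, and let $b$ be as in (1.3). For fixed $t$ and $z$, the map $\Psi(y)=b(t,y+z)-b(t,y)$ is bounded by (A1), and its derivative takes values in $\operatorname{span}\mathcal B\subset\mathfrak g$. Hence
$$\Psi'(0)=e^{-tA}\big(f'(e^{tA}z)-A\big)e^{tA}\in\mathfrak k.$$
Thus $\mathcal B\subset\mathfrak k$, which proves (S).

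(S) $\Rightarrow F$: Fix $m_0\in M$. By Lemmas 3.1 and 3.2, all $\Delta_m$ agree on $\Gamma(\mathcal B)$ with the character $\chi=\Delta_{m_0}$. The curve $g_t=e^{-tA}\Phi_t$ solves $\dot g_t=B_tg_t$ with $B_t=e^{-tA}(f'(\omega_t)-A)e^{tA}$, and so stays in $\Gamma(\mathcal B)$. Differentiating $\chi(g_s)=\chi(g_sg_t^{-1})\chi(g_t)$ at $s=t$ gives $\frac{d}{dt}\chi(g_t)=\operatorname{tr}(P_{m_0}B_t)\chi(g_t)$. Therefore
$$D(\omega)=\det N_m\,\exp\int_0^T\operatorname{tr}(P_{m_0}B_t)\,dt,$$
and $F$ follows from Lemma 2.1. ∎

**Remark 4.1.** Condition (S) does not involve $\sigma$. If $h$ is affine, then $N_m$ is constant, and is invertible because $D>0$ on the zero path.

In that case, choose coordinate blocks in (1.3) so that $V_j$ is spanned by the first $j$ blocks. The derivatives of $b(t,\cdot)$ are the elements of $\mathcal B$. So (S) says that the $j$th blocks of $Pb$ and $Qb$ depend only on blocks $j,\dots,r$, and that one of the two does not depend on block $j$. The blocks $r,r-1,\dots,1$ can then be computed in turn, each from a Volterra equation running forwards or backwards in time. This explains the word *sweep*.

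**Example 4.1.** The equation and the boundary condition need not be simultaneously triangular. Let $d=3$, $\sigma=I$, and $f(x)=(0,0,\cos x^1)$, and impose
$$X_0^1=X_0^2-X_T^2,\qquad X_0^2=X_0^3-X_T^3,\qquad X_0^3=0.$$
The map in (A3) is a triangular diffeomorphism. Here $A=0$, and $P$ acts on the standard basis by $e_3\mapsto e_2\mapsto e_1\mapsto0$. The set $\mathcal B$ spans the multiples of $e_3e_1^\top$, which has no nontrivial invariant subspace in common with $P$. Nevertheless $e_1^\top Pe_3=e_1^\top Qe_3=0$, so all mixed words have trace zero, and $X$ is reciprocal.

The remaining theorems of this section rest on one lemma.

**Lemma 4.1.** *Let $f'$ be bounded, and let $\mathcal B$ satisfy $S[P]$. Let $V'\subset V$ be subspaces invariant under $P$ and all $f'(x)$, such that the $f'(x)$ act irreducibly on $Z=V/V'$. If the map induced by $f'(x)$ on $Z$ depends on $x$, then $P$ or $Q$ induces zero on $Z$.*

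*Proof.* Choose $x$ such that $f'(x)\ne A$ on $Z$. The formula
$$\Psi(z+V')=f(x+z)-f(x)-f(z)+f(0)+V',\qquad z\in V,$$
defines a bounded $C^1$ map of $Z$ to itself, with $\Psi'(0)\ne0$. Its derivatives are induced by elements of $\operatorname{span}\mathcal B$. By Lemma 3.5 with $r=0$, some element of $\operatorname{span}\mathcal B$ induces a rank one map $u\xi$ on $Z$.

The algebra $\langle\mathcal B\rangle$ is closed under commutators with $A$ and with each $f'(y)-A$. It is therefore normalized by the group $\Gamma$ generated by all $e^{tf'(y)}$. Mixed words in $\langle\mathcal B\rangle$ are nilpotent, so they have trace zero on $Z$. Working on $Z$, we get
$$(\xi g'^{-1}Pgu)(\xi g^{-1}Qg'u)=0\qquad\forall g,g'\in\Gamma.$$
By analyticity along curves, one of the factors vanishes identically. By irreducibility, $\Gamma u$ spans $Z$ and $\xi\Gamma$ spans its dual. ∎

**Theorem 4.2.** *Assume (A1)–(A3), and that the matrices $f'(x)$ have no common invariant subspace other than $0$ and $\mathbb R^d$. Then $X$ is reciprocal if and only if $f$ is affine, or the boundary condition is equivalent to prescribing $X_0$ or to prescribing $X_T$.*

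*Proof.* If $f$ is affine, then $\mathcal B=\{0\}$ and $\det N_m=D>0$. If one endpoint is prescribed, then $H_1$ or $H_0$ vanishes on $M$, so $N_m$ is invertible and $P_m\in\{0,I\}$. In each case (S) holds.

Conversely, let $X$ be reciprocal and $f$ not affine. By Lemma 4.1, $P_m\in\{0,I\}$ for each $m$, and the value is constant since $M$ is connected. If $P_m=0$, then $H_1=0$ on $M$, so the first coordinate has a constant value $x^*$ on $M$. Then $M$ is open and closed in $\{x^*\}\times\mathbb R^d$, and hence equal to it. The other case is symmetric. ∎

We call a map a *cascade* if its derivative is block triangular in some fixed basis, with constant diagonal blocks.

**Theorem 4.3.** *Assume (A1)–(A3) for the periodic condition $h(x,y)=x-y$. Then $X$ is reciprocal if and only if $f$ is a cascade. If $f$ is a gradient, this holds if and only if $f$ is affine.*

*Proof.* Here $Q=(I-e^{TA})^{-1}$ and $P=-Qe^{TA}$. Both are invertible, and preserve every subspace invariant under $A$. If $X$ is reciprocal, Lemma 4.1 shows that $f'(x)$ is constant on each factor of a composition series for the family $\{f'(x)\}$. Conversely, the invariant subspaces of a cascade satisfy Definition 3.1. For a gradient cascade, $f'(x)-A$ is both symmetric and nilpotent, and hence zero. ∎

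**Theorem 4.4.** *Let $X=(Y,\dot Y)$ solve $d\dot Y_t=a(Y_t)\,dt+dW_t$ in $\mathbb R^k$, with $Y_0$ and $Y_T$ prescribed, and assume (A1)–(A3) for this system. Then $X$ is reciprocal if and only if $a$ is a cascade.*

*Proof.* The derivative of the drift acts by $(u,v)\mapsto(v,a'(y)u)$, while $H_0(u,v)=(u,0)$ and $H_1(u,v)=(0,u)$. If $V$ is invariant under all $a'(y)$, then $V\oplus V$ is invariant under all these maps, and hence under $P$. For a cascade, such subspaces satisfy Definition 3.1.

If $a$ is not a cascade, then $a'(y)$ is nonconstant on some composition factor $Z$. Neither $H_0$ nor $H_1$ vanishes on $Z\oplus Z$, so neither does $Q$ nor $P$. By Lemma 4.1, it remains to show that $Z\oplus Z$ is irreducible under the derivatives of the drift.

Let $K\ne0$ be an invariant subspace. Its first projection is nonzero, since $(0,v)\mapsto(v,0)$. Applying two derivatives in succession shows that this projection is invariant under all $a'(y)$, so it equals $Z$. Applying a difference of two derivatives now shows that $K_0=\{v;\,(0,v)\in K\}$ is nonzero. For $v\in K_0$, both $(v,0)$ and $(0,a'(y)v)$ lie in $K$. Hence $K_0=Z$ and $K=Z\oplus Z$. ∎

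## 5. Reciprocal chains

We now consider
$$X_{i+1}=f(X_i)+W_i\quad(0\le i<n),\qquad h(X_0,X_n)=0. \tag{5.1}$$
Here $f$ is a $C^2$ diffeomorphism of $\mathbb R^d$, $h$ is $C^1$, and the $W_i$ are independent with continuous positive densities $q_i$. We call (5.1) *well posed* if, for every value of the noise, the map $x_0\mapsto h(x_0,x_n)$ is injective, has a nonsingular derivative everywhere, and has a zero.

As in Section 2, $M=\{h=0\}$ is then a connected manifold, and we may assume that
$$D(x)=\det\big(H_0(m)+H_1(m)f'(x_{n-1})\cdots f'(x_0)\big)>0,\qquad m=(x_0,x_n).$$
The map taking $x$ to the noise and $h(x_0,x_n)$ has Jacobian determinant $\pm D(x)$. So the law of $X$ is
$$D(x)\prod_{i=0}^{n-1}q_i\big(x_{i+1}-f(x_i)\big)\,\mu(dm)\,dx_1\cdots dx_{n-1}. \tag{5.2}$$

We use the properties of [5] for the path graph on $\{0,\dots,n\}$, with $\delta=\{0,n\}$.

- $F[\delta]$: the law has the form $\prod_i\phi_i(x_i,x_{i+1})\,\nu(dx_0,dx_n)\,dx_1\cdots dx_{n-1}$. Unlike [5], we allow $\nu$ to be singular with respect to product measures, since it is carried by $M$.
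- $G[\delta]$: (1.1) holds for integer times, that is, $X$ is a reciprocal chain.
- $L[\delta]$: (1.1) holds for integer times with $t-s=2$.
- $P[\delta]$: any two nonadjacent terms, not both indexed by $\delta$, are conditionally independent given the others.

Put $A=f'(0)$, $g_i(z)=A^{-i}f'(z)A^{i-1}$, and
$$\mathcal B=\{g_i(z)-I;\ i\in\mathbb Z,\ z\in\mathbb R^d\},$$
$$N_m=H_0(m)f'(x_0)^{-1}+H_1(m)A^{n-1},\qquad P_m=N_m^{-1}H_1(m)A^{n-1}.$$
Setting $x_1=\dots=x_{n-1}=0$ in $D$ shows that $N_m$ is invertible. In general,
$$D(x)=\det f'(x_0)\,\det N_m\;\Delta_m\big(g_{n-1}(x_{n-1})\cdots g_1(x_1)\big). \tag{5.3}$$

**Theorem 5.1.** *Let (5.1) be well posed, let $f'$ be bounded, and let $n\ge2\cdot4^d+2$. Then $F[\delta]$, $G[\delta]$, $L[\delta]$, and $P[\delta]$ are equivalent. They hold if and only if $\mathcal B$ satisfies $S[P_m]$ for every $m\in M$.*

*Proof.* The implications $F[\delta]\Rightarrow G[\delta]\Rightarrow L[\delta]\Rightarrow P[\delta]$ follow as in Theorem 4.1; compare [5, Theorem 3.2]. If $\mathcal B$ satisfies every $S[P_m]$, then by Lemmas 3.1 and 3.2 the last factor in (5.3) equals $\prod_i\chi(g_i(x_i))$, with $\chi$ independent of $m$. So (5.2) gives $F[\delta]$.

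Assume $P[\delta]$. By (5.2) and continuity, the mixed differences of $\log D$ in $x_i$ and $x_j$ vanish for all $m\in M$ and all nonadjacent $i,j\notin\delta$. Fix $m$, let $k=4^d$, and set $x_i=0$ for $i=k+1$ and for $2k+1<i<n$. Summing mixed differences, and using $g_i(0)=I$, we get $\Delta_m(g''g')=\Delta_m(g'')\Delta_m(g')$ for all
$$g'=g_k(x_k)\cdots g_1(x_1),\qquad g''=g_{2k+1}(x_{2k+1})\cdots g_{k+2}(x_{k+2}).$$
Apply Lemma 2.3 with $\mathcal S=f'(\mathbb R^d)$ and $a=A$. Both the $\rho(g')$ and the $\rho(g'')$ span $\mathcal E$. By bilinearity, $\Delta_m$ is multiplicative on the closed group $\Gamma$, which contains every $g_i(z)$. Let $\mathfrak g$ be its Lie algebra, and let $\mathfrak k$ be given by Theorem 3.1.

Fix $i$, and put $\Theta(z)=A^{-i}f(A^{i-1}z)$. This is a $C^2$ diffeomorphism whose derivative is bounded, takes values in $\Gamma$, and equals $I$ at $0$. For $v\in\mathbb R^d$, the map $\Psi(y)=\Theta'(\Theta^{-1}(y))v$ is bounded and $C^1$. By the symmetry of second derivatives,
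$$\Psi'(\Theta(z))=\big(\partial_v\Theta'(z)\big)\Theta'(z)^{-1}.$$
The right hand side lies in $\mathfrak g$, since $t\mapsto\Theta'(z+tv)$ is a curve in $\Gamma$. By Theorem 3.1, it lies in $\mathfrak k$. Thus $t\mapsto\Theta'(tv)$ solves a linear equation with coefficients in $\mathfrak k$, starting at $I$, and so $\Theta'(v)-I\in\langle\mathfrak k\rangle$. Since $\Theta'(v)=g_i(A^{i-1}v)$, we have $\mathcal B\subset\langle\mathfrak k\rangle$. Lemma 3.1 completes the proof. ∎

The bound on $f'$ cannot be removed from Theorem 5.1. The last example shows this by means of a classical space of nilpotent matrices which is not triangularizable; see [12].

**Example 5.1.** Write the state as $(z,x,y)\in\mathbb R^2\times\mathbb R^3\times\mathbb R^3$, and let
$$f(z,x,y)=\big(z,\ x,\ y+K(z)x\big),\qquad K(z)=\begin{pmatrix}0&z^1&0\\z^2&0&-z^1\\0&z^2&0\end{pmatrix}.$$
Take $h=(z_0,\ x_0-y_n,\ y_0)$. For fixed noise, $z_0$, and $y_0$, the middle component of $h$ is affine in $x_0$, with linear part $I-K(z_0+\dots+z_{n-1})$. Since $K(z)^3=0$ for all $z$, the problem is well posed and $D\equiv1$. Formula (5.2), which does not require $f'$ to be bounded, gives $F[\delta]$ for every $n$.

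At $m=(0,0)$ we have $A=I$ and $P=-E$, where $E(z,x,y)=(0,y,0)$. For the unit vectors $e_1,e_2$ of $\mathbb R^2$, let $B_j=f'(e_j,0,0)-I\in\mathcal B$. Then $B_1B_2=0$ and $K(e_1)K(e_2)=\operatorname{diag}(1,-1,0)$. Hence
$$\operatorname{tr}(PB_1\,QB_2\,PB_1\,PB_2)=-\operatorname{tr}\big((K(e_1)K(e_2))^2\big)=-2.$$
So $X$ is a reciprocal chain, although the sweep condition fails.
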